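# Worst-Case Contraction Coefficients of Joint and Concatenated Stochastic Gradient Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient matching pursuit can be applied to multiple measurement vectors either jointly (MStoGradMP) or column by column (CStoGradMP). Qin et al. compared the two through upper bounds on their contraction coefficients. In this paper, we prove lower bounds and nearly matching upper bounds for noiseless problems with exact thresholding. If the restricted condition number is $1/(1-q)$ and $q\to0$, the best dimension-free coefficients for the expected Frobenius error are $\sqrt q\,(1+O(q))$ and $\sqrt{3q/2}\,(1+O(q))$, while the known bounds are about $2\sqrt q$ and $4\sqrt q$. When the averaged objective is perfectly conditioned, they equal $\max\{\sqrt q,3q/2\}$ and $\sqrt{3q/2}$ for $q\le2/3$, and both algorithms can stall forever for $q>2/3$. We also locate the range of convergence up to an absolute constant. If the averaged objective has restricted isometry constant $\delta\le1/16$ and the signal uses at most a fraction $r$ of the sparsity level, the critical smoothness constant of the components has order $1/(r+\delta^4)$.

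## 1. Introduction

Many imaging and sensing tasks produce several signals that are sparse on a common set of positions. Collecting them as the columns of a matrix leads to the multiple measurement vectors (MMV) model

$$\min_{X\in\mathbb R^{n\times L}}F(X)=\frac1M\sum_{i=1}^Mf_i(X),\quad\text{s.t. } X\text{ has at most }k\text{ nonzero rows}.\tag{1}$$

One can solve (1) jointly, or solve one problem for each column and concatenate the results.

Greedy algorithms for $L=1$ have been studied extensively. CoSaMP [6] recovers sparse vectors when the restricted isometry constant satisfies $\delta_{4k}<0.5102$ [11]. Iterative hard thresholding tolerates any restricted condition number if the sparsity level is sufficiently overestimated [4, 10]. Limits on such overestimates are known for several greedy methods [1] and, conditionally, for polynomial-time algorithms [5]. For $L>1$, joint and columnwise convex programs can succeed on different instances [2], and many joint methods gain nothing in the worst case from the rank of the signal [3].

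Nguyen, Needell and Woolf [8] introduced StoGradMP, which selects its candidates from the gradient of one random component $f_i$. Qin, Li, Needell, Ma, Grotheer, Huang and Durgin [9] gave a joint version, MStoGradMP, and a concatenated version, CStoGradMP. Let $\rho^-$ be the restricted strong convexity constant of $F$, let $\rho^+$ be the restricted smoothness constant of the components, and put $q=1-\rho^-/\rho^+$. For uniform sampling and exact thresholding, Theorems 5.6 and 5.9 of [9] bound $\mathbb E\|X^t-X^*\|_F$ with the respective contraction coefficients

$$\frac{2\sqrt q}{1-q}\qquad\text{and}\qquad4\sqrt{\frac q{(1-q)(1-2q)}}.\tag{2}$$

The first is below one only if $\rho^+/\rho^-<(1+\sqrt2)/2\approx1.21$. The limiting ratio of the two, which is $2$, is offered in [9] as the advantage of the joint algorithm. Two upper bounds cannot establish such an advantage, and we know of no earlier lower bound on either coefficient.

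In this paper, we determine how far (2) can be improved for noiseless problems. The best dimension-free coefficients are $\sqrt q\,(1+O(q))$ and $\sqrt{3q/2}\,(1+O(q))$. Thus the joint algorithm does have a better worst case for small $q$, but the limiting factor is $\sqrt{3/2}$. When $F$ is perfectly conditioned we obtain both coefficients exactly, and the advantage disappears if the error is measured in mean square. The condition $\rho^+/\rho^-<1.21$ can be relaxed to $1.8$, and not beyond $3$. Finally, if $F$ is well conditioned and the sparsity level is overestimated, much rougher components are allowed, and we find how rough up to an absolute constant.

**Organization.** Section 2 fixes the assumptions and recalls the algorithms. Section 3 constructs three families of hard instances. The contraction coefficients are analyzed in Section 4, and the range of convergence in Section 5. Section 6 concludes, and two standard lemmas are proved in the Appendix.

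## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.1. Matrix Sparsity

Sparsity refers to the standard basis, and the support of a matrix is its set of nonzero rows. We denote by $Y_j$ the $j$-th row of $Y$, and by $Y_T$ the matrix obtained by setting the rows outside $T$ to zero. Put $\|Y\|_{2,1}=\sum_j\|Y_j\|$. The following counting bound appears in various forms in [6, 10].

**Lemma 2.1.** *Let $\Gamma$ index $h$ rows of $Y$ of largest norm, and let $|S|=s\le h$. Then $\|Y_{S\setminus\Gamma}\|^2\le\frac sh\|Y_{\Gamma\setminus S}\|^2$.*

### 2.2. Objective Functions

We separate the conditioning of $F$ from the smoothness of its components. Fix $0\le\delta\le1/2$, $\alpha\ge1-\delta$ and $0<r\le1$.

**Assumption 1.** The functions $f_i$ are convex and differentiable, and $n\ge2k$. In (a) and (b), $X$ and $X'$ are any matrices supported in a set $\Omega$ of at most $4k$ rows.

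- (a) $\frac{1-\delta}2\|X'-X\|^2\le F(X')-F(X)-\langle\nabla F(X),X'-X\rangle\le\frac{1+\delta}2\|X'-X\|^2$.
- (b) $\|(\nabla f_i(X)-\nabla f_i(X'))_\Omega\|\le\alpha\|X-X'\|$ for every $i$.
- (c) The signal $X^*\ne0$ has support $S$ of size $s\le rk$, and $\nabla f_i(X^*)=0$ for every $i$.

Let $\mathcal C(\delta,\alpha,r)$ be the class of such problems, in all dimensions. Part (c) is the noiseless case, in which the tolerance parameters of [9] vanish. Multiplying all $f_i$ by a positive constant does not change the algorithms. After this scaling, the noiseless problems of [9] belong to the class with

$$\rho^\pm=1\pm\delta,\qquad\alpha=1+\delta,\qquad r=1.\tag{3}$$

Throughout the paper, we denote

$$\theta=\frac r2,\qquad\varepsilon=\frac\delta{\sqrt{1-\delta^2}},\qquad\nu=1+2\varepsilon^2,\qquad q=1-\frac{1-\delta}\alpha,\qquad\bar q=q+\frac{(1+\delta)\varepsilon^2}\alpha.$$

Under (3), this $q$ is the one in (2).

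**Lemma 2.2.** *Let $X,X'$ be supported in $\Omega$, with $|\Omega|\le4k$.*

- (a) $\|(\nabla F(X)-\nabla F(X'))_\Omega-(X-X')\|\le\delta\|X-X'\|$.
- (b) *If $S\subseteq\Omega$, then $\|(\nabla f_i(X))_\Omega\|^2\le\alpha\langle\nabla f_i(X),X-X^*\rangle$.*
- (c) *If $Q\subseteq\Omega$ and $(\nabla F(X)-\nabla F(X'))_Q=0$, then $\|(X-X')_Q\|\le\varepsilon\|(X-X')_{Q^c}\|$.*

Part (c) is the usual estimate for the least squares step; compare [11, Lemma 3.2].

### 2.3. Related Work

MStoGradMP [9, Algorithm 6] starts from $X^0=0$ and $\Lambda_0=\emptyset$. With exact thresholding, it repeats the following steps.

1. Draw $i_t$ uniformly from $\{1,\dots,M\}$, independently of the past.
2. Let $\Gamma$ index the $2k$ rows of $\nabla f_{i_t}(X^t)$ of largest norm, and put $T=\Gamma\cup\Lambda_t$.
3. Let $B$ minimize $F$ among matrices supported in $T$.
4. Let $\Lambda_{t+1}\subseteq T$ index the $k$ rows of $B$ of largest norm, and put $X^{t+1}=B_{\Lambda_{t+1}}$.

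All our results hold for every way of breaking ties.

Suppose that each $f_i$ is columnwise separable, that is, a sum of functions of single columns. Then CStoGradMP [9, Algorithm 4] runs these steps on each column, with fresh random indices. Each column problem inherits Assumption 1, as one sees by varying that column alone. Statements about CStoGradMP always refer to separable problems.

**Definition 2.3.** The coefficient $\kappa_{\rm M}=\kappa_{\rm M}(\delta,\alpha,r)$ is the infimum of all $\kappa>0$ for which there is a constant $K$ such that MStoGradMP satisfies

$$\mathbb E\|X^t-X^*\|\le K\kappa^t\|X^*\|$$

for all $t$ and all problems in $\mathcal C(\delta,\alpha,r)$. The coefficient $\kappa_{\rm C}$ is defined in the same way for CStoGradMP.

In particular, $K$ may not depend on $n,k,L$ or $M$. The bounds of [9] have this form with $K=1$.

## 3. Proposed Hard Instances

In this section, we construct the instances behind the lower bounds. Let $H$ be a random positive semidefinite matrix taking finitely many values with rational probabilities. Let $x^*$ be the indicator vector of $S$, and put $X^*=x^*\mathbf 1_L^{\top}$. The components are

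$$\tfrac12\|H^{1/2}(X-X^*)\|^2,$$

repeated in proportion to their probabilities. They are separable least squares losses with one sensing matrix for all columns. If $\|\mathbb EH-I\|_{\rm op}\le\delta$ and $\|H\|_{\rm op}\le\alpha$, then Assumption 1(a),(b) hold without any restriction to sparse matrices. Hence these instances also satisfy the hypotheses of [9].

The iterates of MStoGradMP have the form $x^t\mathbf 1_L^\top$, where $x^t$ is an iterate for $L=1$. Each column of CStoGradMP follows the same process with its own indices. We therefore follow only $x^t$. Rows outside $S$ are called *decoys*.

### 3.1. Masking

In the first instance, the stochastic gradient is slightly larger on $2k$ decoys than on $S$.

**Lemma 3.1.** *Let $\beta>1$, $q=1-1/\beta$ and $1\le s\le k$. Let $\pi\le1$ be rational with $q<\pi<(1+\frac s{2k})q$. There is an instance with $\mathbb EH=I$ and $\|H\|_{\rm op}\le\beta$ in which, with probability $\pi^t$, the first $t$ indices force $x^t=0$.*

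*Proof.* Put $c=1-q/\pi$, so that $0<c<s/(2k+s)$. Take $N=\lceil\beta\rceil$ disjoint blocks of $2k$ decoys, and let $d_l$ be the normalized indicator of block $l$. Let $a=x^*/\sqrt s$, and let $\Pi$ be the projection onto the orthogonal complement of $a,d_1,\dots,d_N$. Define

$$v_{l,\pm}=\sqrt c\,a\pm\sqrt{1-c}\,d_l,\qquad w=\frac{N-\beta+1}{N-\pi},$$

$$H_{l,\pm}=\beta v_{l,\pm}v_{l,\pm}^\top+w\sum_{l'\ne l}d_{l'}d_{l'}^\top+\Pi,\qquad H_0=\beta aa^\top+w\sum_ld_ld_l^\top+\Pi.$$

Give each $H_{l,\pm}$ probability $\pi/(2N)$, and give $H_0$ probability $1-\pi$. We have $0\le w\le\beta$, the second inequality being equivalent to $\pi\le(N+1)q$. Thus $0\preceq H\preceq\beta I$.

The cross terms cancel in expectation. The eigenvalues of $\mathbb EH$ on $a$ and on $d_l$ are

$$\beta(\pi c+1-\pi)=1,\qquad\frac{\beta\pi(1-c)}N+w\Big(1-\frac\pi N\Big)=1.$$

Hence $\mathbb EH=I$.

Suppose that $x^t=0$, that $\Lambda_t\cap S=\emptyset$, and that $H_{l,\pm}$ is drawn. The gradient is a nonzero multiple of $v_{l,\pm}$. Since $c/s<(1-c)/(2k)$, the set $\Gamma$ is block $l$. Therefore $T\cap S=\emptyset$, $x^{t+1}=0$ and $\Lambda_{t+1}\cap S=\emptyset$. This continues until $H_0$ is drawn. ∎

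### 3.2. Thinning

In the second instance, each component sees only a random part of $S$.

**Lemma 3.2.** *Let $\beta>1$ and $t\ge1$, and let $0<\pi<1-1/\beta$ be rational. For all large $s$ and every $k\ge s$, there is an instance with $\mathbb EH=I$, $\|H\|_{\rm op}\le\beta$ and $\mathbb E\|x^t-x^*\|\ge\frac12\pi^{t/2}\|x^*\|$.*

*Proof.* Give each $j\in S$ its own block of $2k$ decoys, with normalized indicator $d_j$. Let $\Pi$ project onto the orthogonal complement of all $e_j$ and $d_j$, $j\in S$. Let $J$ contain each $j\in S$ independently with probability $1-\pi$. With an independent uniform sign, set

$$H=\frac1{1-\pi}\sum_{j\in J}(e_j\pm\tau d_j)(e_j\pm\tau d_j)^\top+(1-\tau^2)\sum_{j\in S}d_jd_j^\top+\Pi.$$

Then $\mathbb EH=I$. Since $1/(1-\pi)<\beta$, we have $0\preceq H\preceq\beta I$ for small $\tau>0$.

As $\mathbb EH=I$, every iterate satisfies $x^u=x^*_{\Lambda_u}$. If $J_u$ is the set drawn at time $u$, the gradient is a nonzero multiple of $\sum_{j\in J_u\setminus\Lambda_u}(e_j\pm\tau d_j)$. When $J_u\not\subseteq\Lambda_u$, it has more than $2k$ nonzero entries, so $\Gamma\cap S\subseteq J_u$.

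As $s\to\infty$, with probability tending to one, each of $J_0,\dots,J_{t-1}$ contains a row lying in none of its predecessors. On that event, induction gives $\Lambda_t\cap S\subseteq J_0\cup\dots\cup J_{t-1}$. The fraction of $S$ outside this union tends to $\pi^t$ in probability, which proves the claim. ∎

### 3.3. Cancellation

In the third instance, a true row is selected at every iteration, but the estimation step assigns it the value zero.

**Lemma 3.3.** *Let $0<\delta\le1/2$, and let $s$ be the power of two in $[16\delta^{-4},32\delta^{-4})$. For every even $k\ge12s$, there is an instance with $\|\mathbb EH-I\|_{\rm op}\le\delta$ and $\|H\|_{\rm op}\le41\delta^{-4}$ in which $x^t$ vanishes on $S$ for all $t$ and all index sequences.*

*Proof.* Note that $s\ge256$. Let $v_1,v_2,\dots$ run cyclically through the $s-1$ nonconstant columns of the Sylvester–Hadamard matrix of order $s$. These $s-1$ sign vectors are orthogonal to each other and to $\mathbf 1$. Put $\mu=\sqrt{3/2}$, and define $\lambda>0$ by

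$$\lambda^{-2}=\tfrac32k+(k-1)(1+\sqrt s)\ge k\sqrt s.$$

Let $C$ have the following columns, one for each decoy:

- the $k$ *anchors* $\mu\lambda(s^{-1/2}\mathbf 1\pm v_l)$, $l\le k/2$, indexed by a set $A$;
- the $2k-2$ *pool* columns $\lambda(s^{-1/2}\mathbf 1\pm v_l)$, $l\le k-1$.

The eigenvalue of $CC^\top$ on $\mathbf 1$ is at most $\frac72k\lambda^2$. Its eigenvalue on each $v_l$ is at most $\lambda^2(\frac72\frac{ks}{s-1}+5s)$. Thus $\|C\|_{\rm op}^2\le4k\lambda^2\le4/\sqrt s\le\delta^2$.

List the rows of $S$ first. For $j$ uniform in $S$, put $a_j=(e_j,C^\top e_j)$ and

$$H_j=s\,a_ja_j^\top+\begin{pmatrix}0&0\\0&I-C^\top C\end{pmatrix},\qquad\text{so that}\qquad\mathbb EH=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}.$$

Then $\|\mathbb EH-I\|_{\rm op}\le\delta$, $H_j\succeq0$, and $\|H_j\|_{\rm op}\le s(1+\delta^2)+1\le41\delta^{-4}$.

The vector $y=C^\top\mathbf 1$ equals $\mu\lambda\sqrt s$ on the anchors and $\lambda\sqrt s$ on the pool. Let $D_j$ index the $k-1$ pool columns whose $j$-th entry is $\lambda(s^{-1/2}+1)$. With $h=\frac32k\lambda^2\le3/32$, the choice of $\lambda$ gives

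$$Cy_A=h\mathbf 1,\qquad(Cy_{A\cup D_j})_j=h+(k-1)\lambda^2(1+\sqrt s)=1.\tag{4}$$

Put $\bar x=(0,y_A)$ and $s'=(1-h)s>\sqrt s$. The gradient of component $j$ equals $-s\,a_j$ at $0$, and it equals $-s'a_j+(0,y_A-hy)$ at $\bar x$. Its entries have the following magnitudes.

| | row $j$ | $A$ | $D_j$ | rest of pool | $S\setminus\{j\}$ |
|---|---|---|---|---|---|
| at $0$ | $s$ | $\ge\mu\lambda(s-\sqrt s)$ | $\lambda(s+\sqrt s)$ | $\lambda(s-\sqrt s)$ | $0$ |
| at $\bar x$ | $s'$ | $\mu\lambda s'$ | $\lambda(s'+\sqrt s)$ | $\lambda(s'-\sqrt s)$ | $0$ |

In both cases $\Gamma=\{j\}\cup A\cup D_j$, which has exactly $2k$ elements. Hence $T=\Gamma$ when the state is $(0,\emptyset)$ or $(\bar x,A)$.

For $b=(0,y_{A\cup D_j})$, we have

$$(\mathbb EH)(b-x^*)=(Cy_{A\cup D_j}-\mathbf 1,\ y_{A\cup D_j}-y).$$

This vanishes on $T$ by (4), so $b$ is the minimizer in step 3. Its $k$ largest entries are the anchors. The next state is therefore $(\bar x,A)$, whichever $j$ is drawn. ∎

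## 4. Convergence Analysis

In this section, we analyze one iteration and then derive the two coefficients. Write $(X,\Lambda)$ for the current state and $(X',\Lambda')$ for the next one. In one-step statements, $\mathbb E$ is conditional on the past. We denote

$$m(T)=\|X^*_{T^c}\|,\qquad m=m(\Lambda),\qquad E=X-X^*,\qquad U=E_{\Lambda^c},\qquad G=\nabla F(X).$$

Thus $U=-X^*_{\Lambda^c}$ and $\|U\|=m$. Let $R=(T\cap S)\setminus\Lambda'$ be the set of true rows removed in step 4. Note that $|T\cup S|\le4k$.

**Lemma 4.1.** *We have*

$$\|(B-X^*)_T\|\le\varepsilon m(T),\qquad\|B_R\|\le\sqrt r\,\|B_{S^c}\|,\qquad m(\Lambda')^2\le\nu\,m(T)^2.$$

*Moreover, at every iteration,*

$$\|E_\Lambda\|\le\varepsilon m,\qquad\|E\|^2\le m^2/(1-\delta^2).\tag{5}$$

*Proof.* The first bound is Lemma 2.2(c) for the pair $B,X^*$ with $Q=T$. The second is Lemma 2.1 with $h=k$. Since $R$ and $T\setminus S$ are disjoint subsets of $T$,

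$$\|X^*_R\|\le\|(B-X^*)_R\|+\|B_{S^c}\|\le\sqrt2\,\|(B-X^*)_T\|\le\sqrt2\,\varepsilon m(T).$$

The third bound follows from $m(\Lambda')^2=m(T)^2+\|X^*_R\|^2$.

The inequalities (5) are trivial at $t=0$. They hold at the next state because $\|(X'-X^*)_{\Lambda'}\|\le\varepsilon m(T)\le\varepsilon m(\Lambda')$. ∎

The next lemma has two parts. The second shows that the factor $1+\theta$ is needed only when the missing energy is spread over many rows.

**Lemma 4.2.** *Let $W$ be supported in $S$, let $\lambda\ge0$, and suppose that both are determined by the past. Put $\Delta=\|W\|^2-2\lambda\langle G,W\rangle+\lambda^2\alpha\langle G,E\rangle$. Then*

$$\mathbb E\|W_{\Gamma^c}\|^2\le\min\big\{(1+\theta)\Delta,\ \Delta+\|W\|_{2,1}^2/s\big\}.$$

*Proof.* Put $\Omega=T\cup S$ and $Y=\lambda(\nabla f_{i_t}(X))_\Omega$. Lemma 2.2(b) and $\mathbb E\nabla f_{i_t}(X)=G$ give $\mathbb E\|W-Y\|^2\le\Delta$.

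The set $\Gamma$ indexes $2k$ largest rows of $Y$, and $W$ vanishes on $\Gamma\setminus S$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$\|W_{\Gamma^c}\|\le\|(W-Y)_{S\setminus\Gamma}\|+\sqrt\theta\,\|(W-Y)_{\Gamma\setminus S}\|\le\sqrt{1+\theta}\,\|W-Y\|.$$

This proves the first bound.

Now let $\tau=\min_{j\in\Gamma}\|Y_j\|$. For $j\in S\setminus\Gamma$ we have $\|W_j-Y_j\|^2\ge\|W_j\|^2-2\tau\|W_j\|$. Also $|\Gamma\setminus S|\ge2k-s\ge s$. Therefore

$$\|W-Y\|^2\ge\|W_{\Gamma^c}\|^2-2\tau\|W\|_{2,1}+s\tau^2\ge\|W_{\Gamma^c}\|^2-\|W\|_{2,1}^2/s.$$

Taking expectations proves the second bound. ∎

**Lemma 4.3.** *We have $m(\Lambda')\le\sqrt\nu\,m$ and*

$$\mathbb E\,m(\Lambda')^2\le\nu\min\big\{(1+\theta)\bar q\,m^2,\ \bar q\,m^2+\|U\|_{2,1}^2/s\big\}.$$

*Proof.* Apply Lemma 4.2 with $W=U$ and $\lambda=1/\alpha$. Then $\Delta=m^2-\langle G,U-E_\Lambda\rangle/\alpha$. Since $\|U-E_\Lambda\|=\|E\|$, Lemma 2.2(a) and (5) give

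$$\langle G,U-E_\Lambda\rangle\ge m^2-\|E_\Lambda\|^2-\delta\|E\|^2\ge\big(1-\delta-(1+\delta)\varepsilon^2\big)m^2.$$

Hence $\Delta\le\bar qm^2$. Finally, $m(T)=\|U_{\Gamma^c}\|\le m$, and Lemma 4.1 applies. ∎

For the lower bounds below, we may assume $q>0$. We use Lemmas 3.1 and 3.2 with $\beta=\alpha/(1-\delta)$ and multiply $H$ by $1-\delta$. When $s\le rk$, this gives problems in $\mathcal C(\delta,\alpha,r)$.

### 4.1. CStoGradMP

**Theorem 4.4 (CStoGradMP).** *On $\mathcal C(\delta,\alpha,r)$,*

$$\min\big\{1,\sqrt{(1+\theta)q}\big\}\le\kappa_{\rm C}\le\sqrt{\nu(1+\theta)\bar q}.$$

*Moreover, both algorithms satisfy*

$$\mathbb E\|X^t-X^*\|^2\le\frac{(\nu(1+\theta)\bar q)^t}{1-\delta^2}\|X^*\|^2.\tag{6}$$

*Neither satisfies such a bound with a base below $\min\{1,(1+\theta)q\}$, whatever the constant in front.*

*Proof.* Lemma 4.3 and (5) give (6) for MStoGradMP. Applying the case $L=1$ to each column and summing gives (6) for CStoGradMP. Jensen's inequality then bounds $\kappa_{\rm C}$ from above.

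Take any rational $\pi$ with $q<\pi<\min\{1,(1+\theta)q\}$. Lemma 3.1 applies once $s/k\le r$ is close enough to $r$. For both algorithms it gives $\mathbb E\|X^t-X^*\|^2\ge\pi^t\|X^*\|^2$, which proves the last assertion.

In CStoGradMP, the columns are forced to vanish at time $t$ independently, each with probability $\pi^t$. By the law of large numbers,

$$\liminf_{L\to\infty}\frac{\mathbb E\|X^t-X^*\|}{\|X^*\|}\ge\pi^{t/2}\quad\text{for every }t.$$

Hence $\kappa_{\rm C}\ge\sqrt\pi$. ∎

### 4.2. MStoGradMP

To improve on (6) in the first moment, we show that masking is available only on a bounded range of error scales. Fix $0<\xi<1$. Call a number $u>0$ *flat* if some $N\subseteq S$ satisfies

$$\|X^*_N\|=u,\qquad\|X^*_N\|_{2,1}\ge\xi\sqrt s\,u.$$

Let $\mathcal I$ be the union of the intervals $[\xi u,u]$ over the finitely many flat $u$.

**Lemma 4.5.** *For every $X^*$, we have $\int_{\mathcal I}dv/v\le K_\xi:=4\xi^{-2}\log(16/\xi^3)$.*

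*Proof.* Let $u$ be flat, with corresponding set $N$. The rows of $X^*_N$ with norm below $\xi u/(4\sqrt s)$ contribute at most $\xi\sqrt s\,u/4$ to $\|X^*_N\|_{2,1}$. The same holds for the rows with norm above $4u/(\xi\sqrt s)$, because their squared norms sum to at most $u^2$. The remaining rows contribute at least $\xi\sqrt s\,u/2$. By Cauchy–Schwarz, there are at least $\xi^2s/4$ of them.

Consequently, for each $v\in\mathcal I$, at least $\xi^2s/4$ indices $j\in S$ satisfy

$$\xi v/4\le\sqrt s\,\|X^*_j\|\le4v/\xi^2.$$

For fixed $j$, the set of such $v$ has measure $\log(16/\xi^3)$ with respect to $dv/v$. Integrating the count over $\mathcal I$ proves the lemma. ∎

**Theorem 4.6 (MStoGradMP).** *On $\mathcal C(\delta,\alpha,r)$,*

$$\max\big\{\sqrt q,\ \min\{1,(1+\theta)q\}\big\}\le\kappa_{\rm M}\le\nu\max\big\{\sqrt{\bar q},\ (1+\theta)\bar q\big\}.$$

*Proof.* Lemma 3.1 gives $\mathbb E\|X^t-X^*\|\ge\pi^t\|X^*\|$ for $\pi$ arbitrarily close to $\min\{1,(1+\theta)q\}$. Lemma 3.2, applied for each $t$ with $k\ge s/r$, gives $\kappa_{\rm M}\ge\sqrt q$.

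For the upper bound, define $\Psi(0)=0$ and

$$\Psi(u)=u\exp\Big(\int_{\mathcal I\cap(0,u]}\frac{dv}v\Big).$$

This function is increasing, and $u\le\Psi(u)\le e^{K_\xi}u$ by Lemma 4.5. For every $u>0$,

$$\Psi(\varphi u)\le\varphi\Psi(u)\quad(0\le\varphi\le1),\qquad\Psi(\varphi u)\le\varphi^2\Psi(u)\quad(\varphi\ge1).$$

If $u$ is flat, then $\Psi(\varphi u)=\varphi^2\Psi(u)$ for $\xi\le\varphi\le1$. In that case $\Psi(\varphi u)\le(\varphi^2+\xi^2)\Psi(u)$ for all $\varphi\ge0$.

If $m=0$, then $m(\Lambda')=0$. Otherwise put $\varphi=m(\Lambda')/m\le\sqrt\nu$. If $m$ is flat, the first bound in Lemma 4.3 gives

$$\mathbb E\,\Psi(m(\Lambda'))\le\big(\nu(1+\theta)\bar q+\xi^2\big)\Psi(m).$$

If $m$ is not flat, then $\|U\|_{2,1}^2<\xi^2sm^2$. The second bound in Lemma 4.3 gives $\mathbb E\varphi^2\le\nu(\bar q+\xi^2)$, so

$$\mathbb E\,\Psi(m(\Lambda'))\le\sqrt\nu\,(\mathbb E\varphi)\,\Psi(m)\le\nu\sqrt{\bar q+\xi^2}\,\Psi(m).$$

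Let $\kappa_\xi$ be the larger of these two factors. Iterating and using (5), we obtain

$$\mathbb E\|X^t-X^*\|\le\frac{e^{K_\xi}}{\sqrt{1-\delta^2}}\,\kappa_\xi^t\,\|X^*\|.$$

The prefactor is independent of the problem. Letting $\xi\to0$ completes the proof. ∎

### 4.3. Comparison

**Corollary 4.7.**

(a) *If $\delta=0$ and $(1+\theta)q\le1$, then*

$$\kappa_{\rm M}=\max\{\sqrt q,(1+\theta)q\},\qquad\kappa_{\rm C}=\sqrt{(1+\theta)q}.$$

(b) *In the setting (3), as $q\to0$,*

$$\kappa_{\rm M}=\sqrt q\,(1+O(q)),\qquad\kappa_{\rm C}=\sqrt{3q/2}\,(1+O(q)).$$

(c) *For noiseless problems under the hypotheses of [9], both algorithms converge linearly if $\rho^+/\rho^-\le9/5$. For every ratio above $3$, there is a problem with perfectly conditioned $F$ on which both remain at zero forever.*

*Proof.* In (a), $\nu=1$ and $\bar q=q$. In (b), $\delta\le q$, so $\nu=1+O(q^2)$ and $\bar q=q+O(q^2)$. For (c), the values $\delta=2/7$, $\alpha=9/7$ and $r=1$ give $\nu(1+\theta)\bar q=212/225$ in (6). The last assertion is Lemma 3.1 with $s=k$, $\beta>3$ and $\pi=1$. ∎

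**Remark.** For $\delta=0$ and $r=1$, the ratio $\kappa_{\rm C}/\kappa_{\rm M}$ equals $\sqrt{3/2}$ when $0<q\le4/9$, and decreases to $1$ at $q=2/3$. By Theorem 4.4, the two mean-square rates are then equal. The gap is an effect of averaging. A joint run that stalls with probability $\pi^t$ has expected error of order $\pi^t$ from that event. Many independent column runs turn the same probability into an error of order $\pi^{t/2}$. We have not optimized the prefactor in Theorem 4.6, which is large for small $\xi$.

## 5. Range of Convergence

In this section, we allow $\alpha$ to be large. The bound (6) loses a term of order $\delta^2$ at each iteration, which is more than necessary. Objective values serve as potentials for greedy methods in [1, 4]. Here we use the objective value attainable with the selected *true* rows only.

For a set $T$, let $Z(T)$ minimize $F$ among matrices supported in $T\cap S$, and put $V(T)=2(F(Z(T))-F(X^*))$. Assumption 1(a) gives

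$$(1-\delta)m(T)^2\le V(T)\le(1+\delta)m(T)^2,\tag{7}$$

where the upper bound follows by comparison with $X^*_T$. We denote

$$\omega=\frac r{2+r},\qquad\chi=(1+\theta)\Big(\frac{(1-\delta)(1-2\delta)}\alpha-\omega\Big),\qquad\ell=\frac{\delta^2(\sqrt r+\varepsilon)^2}{(1-\delta)^2}.$$

**Lemma 5.1.** *If $\chi\ge0$, then $\mathbb EV(T)\le\big(1-\frac{1-\delta}{1+\delta}\chi\big)V(\Lambda)$.*

*Proof.* We may assume $m>0$. Put $Z=Z(\Lambda)$ and $W=(\nabla F(Z))_S$, which is supported in $S\setminus\Lambda$. Applying Assumption 1(a) to the pairs $Z,\ Z-W_\Gamma/(1+\delta)$ and $Z,\ X^*$ gives

$$V(T)\le V(\Lambda)-\frac{\|W_\Gamma\|^2}{1+\delta},\qquad\|W\|^2\ge(1-\delta)V(\Lambda).\tag{8}$$

By Lemma 2.2(c), $\|Z-X^*\|\le m/\sqrt{1-\delta^2}$. Lemma 2.2(a) and (5) then give

$$\|W-U\|\le\varepsilon m,\qquad\|G_{S\setminus\Lambda}-U\|\le\varepsilon m,\qquad\langle G,E\rangle\le\frac{m^2}{1-\delta}.$$

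The first inequality implies

$$2\langle U,W\rangle\ge\|W\|^2+(1-\varepsilon^2)m^2\ge2\sqrt{1-\varepsilon^2}\,m\|W\|.$$

Since $\varepsilon^2\le1/3$ and $\varepsilon\sqrt{1-\varepsilon^2}\le\delta$, we get

$$\langle G,W\rangle\ge\big(\sqrt{1-\varepsilon^2}-\varepsilon\big)m\|W\|\ge\sqrt{1-2\delta}\,m\|W\|.$$

Now apply Lemma 4.2 with $\lambda=(1-\delta)\sqrt{1-2\delta}\,\|W\|/(\alpha m)$. We have

$$\Delta\le\Big(1-\frac{(1-\delta)(1-2\delta)}\alpha\Big)\|W\|^2.$$

Hence $\mathbb E\|W_\Gamma\|^2\ge\chi\|W\|^2$, and the claim follows from (8). ∎

**Lemma 5.2.** *We have $V(\Lambda')\le(1+\ell)V(T)$.*

*Proof.* Put $Z=Z(T)$. The matrix $Z-Z_R$ is supported in $\Lambda'\cap S$, and $\nabla F(Z)$ vanishes on $R$. Thus $V(\Lambda')\le V(T)+(1+\delta)\|Z_R\|^2$.

Both $\nabla F(B)$ and $\nabla F(Z)$ vanish on $T\cap S$. Lemma 2.2(c) gives $\|(B-Z)_{T\cap S}\|\le\varepsilon\|B_{S^c}\|$. Together with Lemma 4.1, this yields

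$$\|Z_R\|\le(\sqrt r+\varepsilon)\|B_{S^c}\|\le(\sqrt r+\varepsilon)\,\varepsilon\,m(T).$$

Now use (7). ∎

**Theorem 5.3 (MStoGradMP and CStoGradMP).**

(a) *If $\zeta:=\frac{1-8\delta}\alpha-\omega-\delta^4>0$, then on $\mathcal C(\delta,\alpha,r)$ both algorithms satisfy*

$$\mathbb E\|X^t-X^*\|^2\le\frac{(1-\zeta)^t}{(1-\delta)^2}\|X^*\|^2.$$

(b) *If $\alpha\omega>1-\delta$ or $\alpha\delta^4\ge41$, then $\mathcal C(\delta,\alpha,r)$ contains a least squares problem on which both algorithms satisfy $\|X^t-X^*\|\ge\|X^*\|$ for all $t$ and all index sequences.*

*Consequently, for $\delta\le1/16$ and either algorithm, the supremum $\alpha^*$ of all $\alpha$ with contraction coefficient below one satisfies*

$$\frac{1-8\delta}{\omega+\delta^4}\le\alpha^*\le\min\Big\{\frac{1-\delta}\omega,\frac{41}{\delta^4}\Big\}\le\frac{42}{\omega+\delta^4}.$$

*Proof.* (a) Note that $\zeta>0$ implies $\chi>0$. For $\delta>0$, the inequality $(a+b)^2\le a^2/\delta+b^2/(1-\delta)$ gives

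$$\ell\le\frac{2\theta\delta}{(1-\delta)^2}+\frac{\delta^4}{(1-\delta)^4(1+\delta)}.$$

This also holds for $\delta=0$. Put $c=(1+\theta)\frac{1-\delta}{1+\delta}\ge(1-\delta)^2$. Since $\omega=\theta/(1+\theta)$ and $1+2\delta+2\delta^2\le(1-\delta)^{-2}$,

$$\omega+\frac\ell c\le\omega\,\frac{1+2\delta+2\delta^2}{(1-\delta)^3}+\frac{\delta^4}{(1-\delta)^5}\le\frac{\omega+\delta^4}{(1-\delta)^5}.$$

Therefore

$$\frac{1-\delta}{1+\delta}\chi-\ell\ge\frac c{(1-\delta)^5}\Big(\frac{(1-\delta)^6(1-2\delta)}\alpha-\omega-\delta^4\Big)\ge\zeta.$$

Lemmas 5.1 and 5.2 give $\mathbb EV(\Lambda')\le(1-\zeta)V(\Lambda)$. Iterating and using (5) and (7) proves the bound for MStoGradMP. Summing over columns proves it for CStoGradMP.

(b) The condition $\alpha\omega>1-\delta$ is equivalent to $(1+\theta)q>1$. In that case, use Lemma 3.1 with $\pi=1$ and $s/k$ close to $r$. If $\alpha\delta^4\ge41$, use Lemma 3.3 with $k\ge s/r$. ∎

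**Remark.** When $\delta^3\le\omega$, Theorem 5.3 gives $\alpha^*=(1+O(\delta))(1+2/r)$. For fixed $\delta>0$, however, $\alpha^*$ stays bounded as $r\to0$, so overestimating the sparsity eventually stops helping.

Stochastic hard thresholding behaves differently. For $s$-sparse $x^*$ and $k\ge s$, the operator $\mathcal H_k$ that keeps the $k$ largest entries satisfies $\|\mathcal H_k(b)-x^*\|^2\le(1+2\sqrt{s/k})\|b-x^*\|^2$ by [10, Theorem 1]. On the instance of Lemma 3.3, with $\alpha=41\delta^{-4}$, a stochastic gradient step of size $1/\alpha$ multiplies the mean-square error by at most $1-1/(2\alpha)$. Thus MStoIHT [9, Algorithm 5] converges linearly there once $k\ge64\alpha^2s$, while MStoGradMP never retains a true row.

## 6. Conclusions

In this paper, we study the worst case of joint and concatenated stochastic gradient matching pursuit for noiseless problems with exact thresholding. Their dimension-free contraction coefficients are found exactly for perfectly conditioned averaged objectives, and to first order in $q$ under the hypotheses of [9]. The joint algorithm is better in the first moment, by a limiting factor of $\sqrt{3/2}$. For $\delta\le1/16$, both algorithms converge up to a component smoothness of order $1/(r+\delta^4)$.

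Two constants remain undetermined: the critical ratio $\rho^+/\rho^-$, which lies between $9/5$ and $3$, and the constant multiplying $\delta^4$. Measurement noise, approximate projections and average-case gains from signals of high rank are not addressed here.

## Appendix

### A. Proof of Lemma 2.1

Put $z=|S\setminus\Gamma|\le s$, so that $|\Gamma\setminus S|=h-s+z$. If $z=0$, there is nothing to prove. Otherwise, no row in $S\setminus\Gamma$ is longer than any row in $\Gamma\setminus S$, and $z/(h-s+z)\le s/h$. ∎

### B. Proof of Lemma 2.2

We use [7, Theorem 2.1.5]. For a convex differentiable function $\psi$ and $\beta>0$, the following three conditions, each required for all $x,y$, are equivalent:

- $\|\nabla\psi(x)-\nabla\psi(y)\|\le\beta\|x-y\|$;
- $\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\frac\beta2\|y-x\|^2$;
- $\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\beta\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle$.

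Work on the space of matrices supported in $\Omega$. For (a), take $\psi=F-\frac{1-\delta}2\|\cdot\|^2$ and $\beta=2\delta$, and complete the square in the third condition. If $\delta=0$, then $\psi$ is affine and (a) is immediate. For (b), take $\psi=f_i$ and $\beta=\alpha$, and use $\nabla f_i(X^*)=0$. For (c), restricting (a) to $Q$ gives

$$\|(X-X')_Q\|^2\le\delta^2\big(\|(X-X')_Q\|^2+\|(X-X')_{Q^c}\|^2\big),$$

which rearranges to the claim. ∎
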